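# Whenever QUASAR Is Tight, the Wahba Problem with Outliers Can Be Solved and Certified in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

QUASAR, the semidefinite relaxation of Yang and Carlone, certifies optimal solutions of truncated least squares (TLS) rotation search, but it has $\Theta(N^2)$ variables and constraints for $N$ correspondences. We show that, for fixed sensor parameters, its guarantees can be obtained deterministically in $N\,\mathrm{polylog}\,N$ time. Our first contribution is a structure theorem: among nearby rotations whose cost is close to the relaxation value, a constant fraction is explained by one inlier set. The second is the algorithmic consequence. For every fixed $\delta>0$, a branch-and-bound search reaches in near-linear time a certified gap of at most $\delta$ times the gap of QUASAR. In particular, it is exact on every input on which QUASAR is tight. We assume nothing about the noise, the outliers, or the uniqueness of the solution. Under a conditioning assumption, the result extends to sparse moment relaxations of other fixed-dimensional problems, including rigid registration. Our third contribution is a reduction showing that the same running time on all inputs, tight or not, would give a near-linear algorithm for the decision version of $(\min,+)$-convolution.

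## 1. Introduction

Rotation search asks for the rotation that aligns vectors $a_i\in\mathbb R^3$ with putative matches $b_i\in\mathbb R^3$. When many matches are wrong, Yang and Carlone [1] propose to minimize

$$f(R)=\sum_{i=1}^N\min\Big(\frac{\|b_i-Ra_i\|^2}{\sigma_i^2},\ \bar c^2\Big),\qquad R\in \mathrm{SO}(3).\tag{1}$$

Their semidefinite program (SDP), QUASAR, gives a lower bound $f_{\rm sdp}$ on the optimal value $f^\star$. In their experiments it is *tight*, meaning $f_{\rm sdp}=f^\star$, even with 95% outliers.

The obstacle is its size. They report about 1200 seconds for 100 correspondences with an interior-point solver, and name faster solvers as the next step. Any method that writes down the matrix variable needs $\Omega(N^2)$ time. This paper asks whether everything that QUASAR certifies can be certified in roughly the time it takes to read the input.

**Contribution.** Our first contribution (Section 4) is to show that a small relaxation gap constrains the cost landscape. The relaxation enforces its binary constraints only on average, and it can exploit this when many nearly optimal rotations disagree about the inliers. We deduce that the nearly optimal rotations have a very small cover.

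The second contribution (Section 5) answers the question. A best-first search returns a rotation and bounds $L\le f^\star\le U$ with

$$U-L\le\delta\,(f^\star-f_{\rm sdp}).$$

For unit vectors and a common inlier threshold $c\le1$, it takes $\tilde O(N/(c\delta))$ operations on every input, where $\tilde O$ hides powers of $\log(N/c)$. The factor $1/c$ becomes a constant when the effective inlier fraction is constant and the directions $a_i$ are spread out. The search never forms the SDP and does not know $f_{\rm sdp}$. Its ingredients are known, and the guarantee is what is new.

The third contribution (Section 6) is evidence that the speed comes from tightness, and is not merely an effect of having only three unknowns.

## 2. Related Work

### 2.1 Semidefinite relaxations

**Solvers and Certifiers.** TEASER [2] certifies a candidate rotation using the dual of the relaxation. Yang and Carlone [3] extend the relaxation to other perception problems and develop the solver STRIDE. Holmes, Goudar and Barfoot [4] give a fast certifier for degenerate relaxations. To our knowledge, no existing method is proved to handle all tight inputs in subquadratic time.

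**Tightness.** The original paper proves tightness without noise and outliers [1]. Peng, Fazlyab and Vidal [5] treat noise and outliers for the relaxation without redundant constraints. Carlone [6] bounds the estimation error of moment relaxations. These works derive properties of the relaxation from assumptions on the data. We go in the other direction, so any condition that implies tightness also implies our running time.

### 2.2 Search methods

**Enumeration.** Exact robust fitting in fixed dimension is possible by enumerating small subsets of measurements [7]. For rotations there are $\Theta(N^3)$ such subsets.

**Branch-and-Bound.** Our search uses residual intervals as in Hartley and Kahl [8], lists passed from a cell to its children as in Breuel [9], and the quadratic *quasi-lower bound* of Dym and Kovalsky [10]. The last work is the closest to ours. It bounds the number of evaluations for accuracy $\varepsilon$ by $O(\varepsilon^{-d/2})$ in dimension $d$, and by $O(\log(1/\varepsilon))$ for nondegenerate minimizers. The instance is held fixed there, so the second bound gives no control as $N$ grows. Counting cells through covers of nearly optimal sets is also standard [11]. Branch-and-bound has been observed to outrun STRIDE on a TLS rotation problem [12].

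## 3. Problem Formulation

### 3.1 Scores and inlier sets

Let $M$ be a product of unit spheres, of total dimension $d$, with its geodesic distance. For rotations, $M=\mathcal S^3$ is the sphere of unit quaternions. The *score* $g_i$ of a measurement is $\bar c^2$ minus its weighted squared residual. With $g^\pm=\max(\pm g,0)$ and a constant $F$, the TLS cost is

$$f=F-\sum_i g_i^+=\min_{S\subseteq[N]}f_S,\qquad f_S:=F-\sum_{i\in S}g_i .\tag{2}$$

In particular, $f_S\ge f^\star$ everywhere, for every $S$.

We take the scores to be smooth. The number $w_i$ bounds the absolute second derivative of $g_i$ along unit-speed geodesics. Balls are closed, and a set is *$s$-separated* if its pairwise distances exceed $s$.

### 3.2 Parameters of the robust Wahba problem

A measurement with a zero vector, or whose score is nowhere positive, adds a constant to (1), and we discard it. For the others,

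$$g_i=\omega_i(c_i^2-r_i^2),\qquad \omega_i=\frac{\|a_i\|\|b_i\|}{\sigma_i^2},\qquad \omega_ic_i^2=\bar c^2-\frac{(\|a_i\|-\|b_i\|)^2}{\sigma_i^2},$$

where $r_i$ is the residual of the normalized vectors. From now on $a_i,b_i$ denote these unit vectors, $N\ge2$, and the cost is scaled so that $\max_i\omega_i=1$.

The function $r_i^2$ is a quadratic form in the quaternion $q$ with eigenvalues $0,0,4,4$ [5, Lemma 2.1]. Its zero set is a great circle $\Gamma_i$, and

$$r_i(q)=2\sin\mathrm{dist}(q,\Gamma_i),\qquad \|\nabla g_i\|=2\omega_ir_i\sqrt{4-r_i^2}.\tag{3}$$

Thus $r_i$ is 2-Lipschitz, and we may take $w_i=8$. We use four parameters.

- The **threshold** is $c=\max_ic_i$. We assume $c\le1$, which allows angular errors of up to $60^\circ$.
- The **dynamic range** is $B=\max_i\max(1/\omega_i,\ c/c_i)$. Unit vectors with a common $\sigma_i$ give $B=1$.
- The **effective number of inliers** is $k=(F-f^\star)/c^2$. Any one measurement can be given $r_i=0$, so $B^{-3}\le k\le N$.
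- A **spread** is any $\varphi\in[0,1]$ such that each $i$ has at most $3k/4$ indices $j$ with $\|a_i\times a_j\|<\varphi$. The value $0$ is always allowed.

We set $\beta=\min\{1/c,\ N/(k\varphi)\}$, so that $1\le\beta\le1/c$ on every input.

### 3.3 QUASAR and sparse bounds

Write $g_i(q)=q^{\mathsf T}G_iq$ with $G_i$ symmetric. QUASAR [1, Proposition 8] optimizes over a matrix with $4\times4$ blocks $Z_{ij}$, $0\le i,j\le N$:

$$\begin{aligned}f_{\rm sdp}=\min_{Z\succeq0}\ \ &F-\tfrac12\sum_{i=1}^N\mathrm{tr}\big(G_i(Z_{00}+Z_{0i})\big)\\ \text{subject to}\ \ &\mathrm{tr}\,Z_{00}=1,\quad Z_{ii}=Z_{00},\quad Z_{ij}=Z_{ij}^{\mathsf T}.\end{aligned}\tag{4}$$

We use only one property of this program.

**Definition 1 (Sparse bound).** Let $V$ be a linear space of functions on $M$ that contains all the scores. A number $f_{\rm sdp}$ is a *$V$-sparse bound* if

$$f_{\rm sdp}\le F-\tfrac12\sum_i\mathbb E\,[(1+\theta_i)g_i(x)]$$

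for every finitely supported random pair $(x,\theta)\in M\times\mathbb R^N$ such that

$$\mathbb E\,[(\theta_i^2-1)v(x)]=0\quad\text{for all } i\text{ and all }v\in V.\tag{5}$$

Taking a global minimizer and the signs of its scores shows that $f_{\rm sdp}\le f^\star$.

**Proposition 2 (QUASAR is sparse).** *The value of (4) is a $V$-sparse bound, where $V$ is the 10-dimensional space of quadratic forms in $q$.*

Indeed, put $\theta_0=1$ and $Z_{ij}=\mathbb E[\theta_i\theta_jqq^{\mathsf T}]$. This matrix is positive semidefinite, has symmetric blocks, and has $\mathrm{tr}\,Z_{00}=1$. Equation (5) gives $Z_{ii}=Z_{00}$. If the discarded measurements are kept in the SDP, assign them their constant signs.

The same argument applies to any moment relaxation in which the binary constraints enter only through (5). Examples are the sparse relaxation of [3], with basis $[1;x;\theta;\theta\otimes x]$, and its variants of higher degree in $x$.

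## 4. What a Small Relaxation Gap Implies

In this section $f_{\rm sdp}$ is any $V$-sparse bound. Let $m\ge2$ bound the dimension of $V$, and let $m_0\ge1$ bound the dimension of the span of the scores. Set

$$m'=m(m+1)/2,\qquad H=(m'+1)^{m_0},\qquad\Lambda=7H.$$

For QUASAR these are absolute constants. All remaining proofs are in the Supplementary Material.

**From Binary Cloning to Approximation.** Let $X\subset M$ be finite and nonempty, and let $\mathbb E$ denote the average over $X$. Let $\mathcal C$ be the set of indices whose score takes both a positive and a negative value on $X$. For $i\in\mathcal C$, put

$$h_i=\max_X|g_i|,\qquad e_i=\min_{p\in V}\mathbb E\,|g_i^+-p|.$$

**Proposition 3 (Stretched clones).** *If $f\le f_{\rm sdp}+\eta$ on $X$, then $\sum_{i\in\mathcal C}e_i^2/h_i\le4\eta$.*

The proof lengthens the clone $\theta_iq$ at some points of $X$ and shortens it at others. This lowers the relaxed cost unless $g_i^+$ is close to $V$.

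**From Approximation to a Shared Inlier Set.** The positive and negative parts of a score have product zero. If both nearly lie in $V$, this is nearly a quadratic equation in $m$ variables. At most $m'$ such equations are linearly independent, so a few measurements nearly determine the labels of all the others.

**Theorem 4 (Shared inlier set).** *Let $0<\eta\le\Omega$. Suppose that $f\le f_{\rm sdp}+\eta$ on $X$ and that $\sum_{i\in\mathcal C}h_i\le\Omega$. Then there is a set $S$ such that*

$$f_S(x)\le f(x)+\Lambda\,\eta^{1/5}\Omega^{4/5}$$

*for at least $|X|/\Lambda$ points $x\in X$.*

The constant depends on neither $N$ nor $|X|$. The next lemma controls $\Omega$ and does not involve the relaxation.

**Lemma 5 (Borderline measurements).** *Let $x\in M$ and $t,W>0$ satisfy $f(x)\le f^\star+Wt^2$. Let $\mathcal D$ be a set of indices with*

$$|g_i(x)|\le t\|\nabla g_i(x)\|+w_it^2/2.\tag{6}$$

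*Suppose that the $w_i$ with $i\in\mathcal D$ or $g_i(x)>0$ sum to at most $W$. Then $\sum_{i\in\mathcal D}\|\nabla g_i(x)\|\le10d^2Wt$.*

**From a Shared Inlier Set to a Small Cover.** Points that share $S$ nearly minimize the same least squares cost $f_S$. They therefore cluster near its minimizers, and we can repeat the argument inside each cluster.

**Proposition 6 (Covering).** *Let $\tau,W>0$, $\kappa,A\ge1$ and $\nu\in\{0,1\}$. Assume:*

*(a) For each ball of radius $\tau$, the measurements whose score is positive somewhere in the ball have $\sum w_i\le W$.*

*(b) For all $S$ and $0<s\le t\le\tau$, an $s$-separated subset of $\{f_S\le f^\star+Ws^2/\kappa\}$ inside a ball of radius $t$ has at most $A(t/s)^\nu$ points.*

*For $\rho>0$, put $\mathcal N_\rho=\{f\le f_{\rm sdp}+W\rho^2\}$ and $\bar\rho=(42d^2\Lambda\kappa)^{5/2}\rho$. Then the part of $\mathcal N_\rho$ within distance $\tau$ of any of its points is covered by*

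$$(A\Lambda)^{O(\log\log(4+\tau/\rho))}\,(1+\tau/\rho)^\nu$$

*balls of radius $2\bar\rho$.*

## 5. A Near-Linear-Time Certifiable Solver

We count arithmetic operations, comparisons, square roots and $4\times4$ eigenproblems at unit cost.

### 5.1 The search

**Cells.** Every rotation has a quaternion proportional to a point of one of the four cubes $\{v\in[-1,1]^4:v_j=1\}$. Subdivide these cubes dyadically and project them radially onto $\mathcal S^3$. A subcube of side $t$ gives a *cell of radius $t$*. The cell lies within distance $t$ of its *center* $x$, the image of the center of the subcube.

**Lists.** A cell has a list $\mathcal U$ of undecided measurements and a set $\mathcal I$ of sure inliers. Of the latter, only $|\mathcal I|$ and $\sum_{\mathcal I}G_i$ are stored. A child inherits $\mathcal I$ and tests each $i$ in its parent's list at its own center:

- If $r_i(x)<c_i-2t$, then $i$ joins $\mathcal I$.
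- If $r_i(x)>c_i+2t$, then $i$ is dropped.
- Otherwise $i$ stays in $\mathcal U$.

The four roots test all measurements. Given these data, evaluating $f(x)$ takes $O(1+|\mathcal U|)$ operations. With $n=|\mathcal I|+|\mathcal U|$, the *key* of the cell is

$$\ell=\max\{F-nc^2,\ f(x)-4nt^2\}.\tag{7}$$

**Main loop.** The search keeps the pair $(\hat q,U)$ of smallest value among those offered to it. It starts by creating the roots.

1. When a cell is created, offer $(x,f(x))$.
2. If its list $\mathcal U$ is empty, also offer a minimizer and the minimum of $f_{\mathcal I}$ over $\mathcal S^3$, and discard the cell. Otherwise put the cell in a priority queue.
3. Once the roots, or all the children of a cell, have been created, compute $\min\{U,\text{ smallest key in the queue}\}$. Let $L$ be the largest such value so far.
4. While $L<U$, *expand* a cell of smallest key: remove it and create its eight children.

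The search tree is the certificate. It can be checked by repeating these computations.

**Theorem 7 (Matching QUASAR in near-linear time).** *There is an absolute constant $C$ such that the following holds for every input of Section 3.2. Let*

$$T=(2B)^C\,\beta\,N\log_2^C(N/c).$$

1. *Throughout the search, $L\le f^\star\le f(\hat q)\le U$.*
2. *For every $\delta\in(0,1]$, after at most $T/\delta$ operations,*
$$U-L\le\delta\,(f^\star-f_{\rm sdp}).$$
*In particular, $L\ge f_{\rm sdp}$ after $T$ operations. If QUASAR is tight, the search has by then stopped with a certified global minimizer.*
3. *Whether or not QUASAR is tight, the search stops with $L=U$ after at most $(1+k^2)T$ operations.*

The theorem needs no conditioning assumption because a nearly optimal least squares Wahba cost can be flat in at most one direction. At scale $t$ there may be about $1/t$ relevant cells along that direction. Each of them has only about $Nt$ undecided measurements, so the work per scale remains near-linear.

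### 5.2 Other problems and higher orders

Return to the general cost (2), and let $W=\sum_iw_i$. Rigid registration with translation of norm at most $T_0$ is an example. Take $M=\mathcal S^3\times\mathcal S^3$, and let the translation be $T_0$ times the first three coordinates of the second factor.

Fix a constant $A$ that accounts for the multiplicity of the parametrization, for example 2 for rotations and 4 for poses. For $\kappa\ge1$, call the input *$\kappa$-conditioned* if, for every $S$ and $s>0$, each $s$-separated subset of $\{f_S\le f^\star+Ws^2/\kappa\}$ has at most $A$ points. This concerns one least squares problem at a time. It does not restrict how many inlier sets are nearly optimal.

Here we use a simpler search. Cells are products of projected subcubes of equal side, taken from all facets of the enclosing cubes. Their radius $t$ is $\sqrt d$ times that side. The key is $f(x)-Wt^2/2$, there are no lists, and every cell enters the queue.

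**Theorem 8 (All sparse bounds).** *Let the input be $\kappa$-conditioned, and let $f_{\rm sdp}$ be any $V$-sparse bound. For $\delta\in(0,1]$ and $0<\varepsilon\le W/16$, the search maintains $L\le f^\star\le U$ and reaches*

$$U-L\le\max\{\delta(f^\star-f_{\rm sdp}),\ \varepsilon\}$$

*after $(\kappa/\delta)^{O(1)}\,m^{O(\log\log(W/\varepsilon))}$ evaluations of $f$. The implied constants depend only on $d$, $A$ and $m_0$.*

For a relaxation of fixed order and fixed $\kappa,\delta$, the search thus makes $\mathrm{polylog}(W/\varepsilon)$ passes over the data.

**Corollary 9 (Linear time).** *If the input of Theorem 7 is also $\kappa$-conditioned, then part 2 holds after $O(N)$ operations. The constant depends only on $B,c,\kappa,\delta$.*

**Remark 10 (Meaning of $\kappa$).** For rotations, suppose that whenever $\min f_S\le f^\star+\gamma$, the two largest eigenvalues of $\sum_SG_i$ differ by at least $\gamma>0$. Then one can take $\kappa=\pi^2W/\gamma$. Indeed, for $s<\pi$ the sublevel set in the definition lies within $s/2$ of the two minimizers of $f_S$. For $s\ge\pi$ there is nothing to check.

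## 6. The Role of Tightness

Given arrays $D_1,D_2,D_3:\{-p,\dots,p\}\to\{0,\dots,K\}$ with $p,K\ge1$, consider

$$\min\{D_1[i_1]+D_2[i_2]+D_3[i_3]:\ i_1+i_2+i_3=0\}.\tag{8}$$

After shifting and padding, this includes testing whether three sequences satisfy $u_i+v_j\le w_{i+j}$ for all $i,j$. That test is subquadratically equivalent to $(\min,+)$-convolution [13], and we know of no near-linear algorithm for it.

**Theorem 11 (Reduction).** *With $O(p)$ operations one can build a robust Wahba input with $N=48p$, $B=1$, $\beta\le5$ and $\log(1/c)=O(\log(2pK))$, whose optimal value determines (8).*

Hence an exact solver with the running time $T$ of Theorem 7 on all inputs would solve (8) in $p\,\mathrm{polylog}(pK)$ operations.

## 7. Conclusions

For fixed threshold and dynamic range, every robust Wahba input that QUASAR solves can be solved and certified in near-linear time. On the other inputs, the same search obtains a lower bound at least as good as that of the SDP.

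The results are asymptotic. Our constants and logarithmic exponents are very large, although none of them enters the algorithm, and we report no experiments. The parameter $B$ is large when some measurement can only barely be an inlier. Theorem 8 avoids $B$ at the price of a conditioning assumption. The argument does not cover dense Lasserre relaxations or problems of growing dimension, such as pose graphs.

# Supplementary Material

## A. Proof of Proposition 3

Fix $i\in\mathcal C$. By $\ell^1$–$\ell^\infty$ duality there is a function $z_i:X\to[-1,1]$ with

$$\mathbb E[z_iv]=0\ \ \text{for all } v\in V,\qquad\mathbb E[z_ig_i^+]=e_i.$$

Since $|g_i|=2g_i^+-g_i$ and $g_i\in V$, we have $\mathbb E[z_i|g_i|]=2e_i$.

Put $s_i=e_i/h_i$, which lies in $[0,1]$ because $0\in V$. With $\mathrm{sgn}\,0=1$, define

$$\theta_i=\mathrm{sgn}(g_i)\sqrt{1+s_iz_i}\quad(i\in\mathcal C),\qquad\theta_i=\mathrm{sgn}(g_i)\quad(i\notin\mathcal C).$$

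Then (5) holds for $x$ uniform on $X$. Using $\sqrt{1+z}\ge1+z/2-z^2/2$ for $z\ge-1$, we get for $i\in\mathcal C$

$$\mathbb E[\theta_ig_i-|g_i|]\ge s_ie_i-\frac{s_i^2h_i}{2}=\frac{e_i^2}{2h_i}.$$

Definition 1 now gives

$$f_{\rm sdp}\le\mathbb Ef-\tfrac12\sum_i\mathbb E[\theta_ig_i-|g_i|]\le f_{\rm sdp}+\eta-\sum_{i\in\mathcal C}\frac{e_i^2}{4h_i}.\qquad∎$$

## B. Proof of Theorem 4

Let $\epsilon=(\eta/\Omega)^{2/5}$. Call $i\in\mathcal C$ *good* if $e_i\le\epsilon h_i$, and *bad* otherwise. By Proposition 3,

$$\sum_{i\ \rm bad}h_i\le4\eta/\epsilon^2=4\eta^{1/5}\Omega^{4/5}.\tag{9}$$

**Choosing pivots.** For good $i$, let $p_i\in V$ attain $e_i$. Define a quadratic form on the dual space $V^*$ by

$$\Psi_i(\lambda)=\lambda(p_i)\,\lambda(p_i-g_i)/h_i^2 .$$

These forms span a space of dimension at most $m'$. Among them choose a basis $(\Psi_j)_{j\in P}$ of largest absolute determinant. This is the standard construction of a barycentric spanner [14]. By Cramer's rule, every good $i$ satisfies

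$$\Psi_i=\sum_{j\in P}\gamma_{ij}\Psi_j,\qquad|\gamma_{ij}|\le1.\tag{10}$$

**Fixing their signs.** The family of sets $\{j\in P:g_j(x)>0\}$, for $x\in X$, has VC dimension at most $m_0$. To see this, note that any $m_0+1$ scores satisfy a linear relation with some positive coefficient. They cannot be positive at exactly the indices with positive coefficients.

By the Sauer–Shelah lemma, the family has at most $\sum_{j\le m_0}\binom{m'}{j}\le H$ members. So there is a subset $Y\subseteq X$ with $|Y|\ge|X|/H$ on which each pivot score is always positive or always nonpositive.

**The other signs.** Let $\lambda$ be the average over $Y$. For good $i$, put

$$u_i=\lambda(g_i^+)/h_i,\qquad v_i=\lambda(g_i^-)/h_i,\qquad d_i=\lambda(p_i-g_i^+)/h_i.$$

Then $u_i+v_i\le1$, $|d_i|\le H\epsilon$, and $\Psi_i(\lambda)=(u_i+d_i)(v_i+d_i)$.

If $H\epsilon\le1$, it follows that $|\Psi_i(\lambda)-u_iv_i|\le2H\epsilon$. Pivots have $u_jv_j=0$, so (10) gives

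$$u_iv_i\le2H\epsilon(m'+1)\le2H^2\epsilon.$$

The same bound is trivial if $H\epsilon>1$. In both cases, $\min(u_i,v_i)\le H\sqrt{2\epsilon}$.

**The inlier set.** Let $S=\{i\in[N]:\lambda(g_i)>0\}$. Then

$$\lambda(f_S-f)=\sum_i\min\{\lambda(g_i^+),\lambda(g_i^-)\}.$$

Indices outside $\mathcal C$ contribute zero. Good indices contribute at most $H\sqrt{2\epsilon}\,\Omega$ in total, and bad indices are controlled by (9). Therefore

$$\lambda(f_S-f)\le(4+\sqrt2H)\,\eta^{1/5}\Omega^{4/5}.$$

Since $f_S-f\ge0$, it is at most twice this bound on at least half of $Y$. Finally, $H\ge4$ gives $2(4+\sqrt2H)\le\Lambda$, and $|Y|/2\ge|X|/\Lambda$. ∎

## C. Proof of Lemma 5

All gradients are taken at $x$. Let $G=\sum_{\mathcal D}\|\nabla g_i\|$. Some vector $u$ of an orthonormal tangent basis satisfies $\sum_{\mathcal D}|\langle\nabla g_i,u\rangle|\ge G/d$. Define

$$S_\pm=\{i\notin\mathcal D:g_i(x)>0\}\cup\{i\in\mathcal D:\pm\langle\nabla g_i,u\rangle>0\}.$$

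The gradients of $f_{S_+}$ and $f_{S_-}$ differ by at least $G/d$ in norm. So one of the two sets, call it $S$, has $\|\nabla f_S\|\ge G/(2d)$. By (6),

$$f_S(x)-f^\star\le Wt^2+\sum_{\mathcal D}|g_i(x)|\le\tfrac32Wt^2+Gt.$$

The function $f_S-f^\star$ is nonnegative and has second derivative at most $W$ along every unit-speed geodesic. Following the geodesic in the direction $-\nabla f_S$ for length $\|\nabla f_S\|/W$ gives $\|\nabla f_S\|^2\le2W(f_S(x)-f^\star)$.

With $y=G/(Wt)$, these inequalities yield $y^2\le4d^2(3+2y)$. Hence $y\le10d^2$. ∎

## D. Proof of Proposition 6

**One step.** Let $y\in\mathcal N_\rho$ and $2\bar\rho<t\le\tau$, and put $s=\bar\rho^{1/5}t^{4/5}<t$. Let $X$ be a maximal $s$-separated subset of the part of $\mathcal N_\rho$ within distance $t$ of $y$. The balls of radius $s$ centered on $X$ cover that part.

A score that changes sign on $X$ vanishes somewhere within distance $t$ of $y$. By Taylor's formula it satisfies (6) at $y$, and

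$$h_i\le2t\|\nabla g_i(y)\|+w_it^2.$$

We have $f(y)\le f^\star+Wt^2$. By (a) and Lemma 5,

$$\sum_{\mathcal C}h_i\le\Omega:=21d^2Wt^2.$$

Apply Theorem 4 with $\eta=W\rho^2\le\Omega$. For some $S$, at least $|X|/\Lambda$ points of $X$ satisfy

$$f_S\le f^\star+2\Lambda\eta^{1/5}\Omega^{4/5}\le f^\star+42d^2\Lambda W\rho^{2/5}t^{8/5}=f^\star+Ws^2/\kappa.$$

By (b), $|X|\le A\Lambda(t/s)^\nu$.

**Iteration.** If $\tau\le2\bar\rho$, one ball suffices. Otherwise start at $t=\tau$ and repeat the step in every new ball. This is allowed because the new centers lie in $\mathcal N_\rho$.

Each round multiplies $\log(t/\bar\rho)$ by $4/5$. After $J=O(\log\log(4+\tau/\rho))$ rounds, the radius lies in $[\bar\rho,2\bar\rho]$. The factors $(t/s)^\nu$ telescope, so there are at most $(A\Lambda)^J(\tau/\bar\rho)^\nu$ balls. Since $\bar\rho\ge\rho$, the claim follows. ∎

## E. Proof of Theorem 7

We write $\lesssim$ for inequality up to a factor $(2B)^{O(1)}$, and put $\Delta=f^\star-f_{\rm sdp}$.

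Radial projection is bi-Lipschitz on each of the four cubes. Hence a ball of radius $s$ contains $O((1+s/t)^3)$ centers of cells of radius $t$.

We say that a cell *lists* the indices in $\mathcal I\cup\mathcal U$. They satisfy $r_i(x)\le c+2t$. Since $r_i$ is 2-Lipschitz, the scores in $\mathcal I$ are positive throughout the cell, and unlisted scores are negative throughout it.

### E.1 Soundness

Let $q^\star$ be a global minimizer in one of the roots, and let $S=\{i:g_i(q^\star)>0\}$. A cell containing $q^\star$ lists all of $S$, so $f^\star\ge F-nc^2$. Moreover, $q^\star$ minimizes $f_S$, so $\nabla f_S(q^\star)=0$ and

$$f(x)\le f_S(x)\le f^\star+4nt^2.$$

The key of such a cell is therefore at most $f^\star$. If the cell is discarded, then $U\le f_{\mathcal I}(q^\star)=f^\star$. Whenever $L$ is updated, $q^\star$ lies in a queued or a discarded cell, so $L\le f^\star$. Also $f(\hat q)\le U$, because $f\le f_{\mathcal I}$. This proves part 1.

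When a cell is expanded, $\ell\le L\le f^\star$ and $U\le f(x)$. By (7),

$$n\ge k,\qquad f(x)\le f^\star+4nt^2,\qquad U-L\le4nt^2.\tag{11}$$

Call an expansion *early* if it occurs while $U-L>\delta\Delta$. By (11), an early expansion has

$$f(x)\le f_{\rm sdp}+8nt^2/\delta.\tag{12}$$

Apart from queue operations, an expansion costs $O(|\mathcal U|)$.

### E.2 Few measurements are relevant near any point

For every $x\in\mathcal S^3$,

$$\#\{i:r_i(x)\le3c\}\le C_1B^6k\tag{13}$$

with an absolute constant $C_1\ge1$.

To prove this, note that for each such $i$, (3) gives a point of $\Gamma_i$ within $3c$ of $x$. On the ball of radius $c/(4B)$ around that point we have $r_i\le c_i/2$, and so $g_i\ge3c^2/(4B^3)$. This ball occupies at least a constant times $B^{-3}$ of the volume of the ball of radius $4c$ around $x$. Averaging the inequality $\sum_ig_i^+\le kc^2$ over the larger ball gives (13).

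For the rest of Section E, set $W=8C_1B^6k$.

### E.3 Coarse cells

Let $t_0$ be the dyadic radius in $(c/(8B),\,c/(4B)]$. We claim that for each $t\ge t_0$,

$$\sum_{\text{expanded cells of radius }t}n\ \lesssim\ \beta N.\tag{14}$$

A cell listing $i$ has its center at distance $\lesssim t$ from $\Gamma_i$. There are $\lesssim1/t\lesssim1/c$ such cells. This bounds the sum by $\lesssim N/c$.

Now let $\varphi>0$, and call an ordered pair $(i,j)$ *transversal* if $\|a_i\times a_j\|\ge\varphi$. Suppose that two cells list the same transversal pair. Let $x,x'$ be their centers and $R,R'$ the corresponding rotations. If $u$ is the unit axis of $R^{-1}R'$, then for every vector $a$,

$$\|Ra-R'a\|=2\|u\times a\|\,\sin\mathrm{dist}(x',\{\pm x\}).\tag{15}$$

The left side is $\lesssim t$ for $a=a_i$ and for $a=a_j$. Also $\|u\times a_i\|+\|u\times a_j\|\ge\|a_i\times a_j\|\ge\varphi$. Hence $\mathrm{dist}(x',\{\pm x\})\lesssim t/\varphi$.

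All cells listing the pair thus lie at distance $\lesssim t$ from two arcs of $\Gamma_i$ of length $\lesssim t/\varphi$. There are $\lesssim1/\varphi$ such cells. On the other hand, an expanded cell lists at least $n(n-3k/4)\ge nk/4$ transversal pairs. Double counting gives $\sum n\lesssim N^2/(k\varphi)$, which completes the proof of (14).

There are $O(\log(2B/c))$ coarse radii. Call the expanded cells of radius $t_0$ *base cells*. By (11) and (14), there are $\lesssim\beta N/k$ of them.

### E.4 Fine cells have short lists

Consider an expanded cell of radius $t\le t_0$. By (13), $8n\le W$, so $f(x)\le f^\star+Wt^2$.

For $i\in\mathcal U$, we have $|r_i(x)-c_i|\le2t\le c_i/2$. In particular, $c_i/2\le r_i(x)\le3/2$. By (3),

$$\|\nabla g_i(x)\|\ge2\omega_ir_i(x)\ge c/B^2,\qquad|g_i(x)|\le6t\,\omega_ir_i(x)\le3t\|\nabla g_i(x)\|.$$

Lemma 5, applied with radius $3t$ and $\mathcal D=\mathcal U$, gives

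$$|\mathcal U|\lesssim kt/c.\tag{16}$$

An expanded cell has $\mathcal U\ne\emptyset$, so $t\gtrsim c/k$. Hence the search terminates, there are $O(\log(BN))$ fine radii, and each queue operation costs $O(\log(BN/c))$.

A base cell has at most $(c/t)^3$ descendants of radius $t$. By (16), the total length of the expanded lists below it is $\lesssim\sum_tk(c/t)^2\lesssim k^3$. Multiplying by the number of base cells and adding the coarse work proves part 3.

### E.5 Few fine cells are expanded early

We apply Proposition 6 with $\tau=c$, $\nu=1$ and $\kappa=2W/k=16C_1B^6$.

A score that is positive somewhere within distance $c$ of $y$ has $r_i(y)\le3c$. So (a) follows from (13).

For (b), let $s\le c$ and suppose that $f_S(q)\le f^\star+ks^2/2$. Then $\sum_Sg_i(q)\ge kc^2/2$, and hence $\omega:=\sum_S\omega_i\ge k/2$.

Let $\alpha_1\le\dots\le\alpha_4$ be the eigenvalues of the quadratic form $\sum_S\omega_ir_i^2$. They sum to $8\omega$, and $\alpha_4\le4\omega$. Since $\sum_Sg_i(q)\ge0$ and $c\le1$, we also have $\alpha_1\le\omega$. Therefore $2\alpha_3\ge\alpha_2+\alpha_3\ge3\omega$, and

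$$\alpha_3-\alpha_1\ge\omega/2\ge k/4.$$

Let $\Gamma_S$ be the great circle spanned by the first two eigenvectors. Since $\min f_S\ge f^\star$,

$$\frac k4\sin^2\mathrm{dist}(q,\Gamma_S)\le f_S(q)-\min f_S\le\frac{ks^2}2.$$

So the entire sublevel set lies within $3s$ of one great circle. This gives (b) with an absolute constant $A$.

Fix a base cell and a fine radius $t$, and put $\rho=t/\sqrt\delta$. By (12), the centers of early expansions of radius $t$ lie in $\mathcal N_\rho$. The base cell has diameter at most $c$, and $\bar\rho\lesssim\rho$. If $\rho\le c$, Proposition 6 bounds the number of these centers in the base cell by

$$\lesssim\ \frac c\rho\Big(\frac\rho t\Big)^3\log_2^{O(1)}N\ =\ \frac{c}{\delta t}\,\log_2^{O(1)}N.$$

Here we used $c/\rho\le c/t\lesssim N$. If $\rho>c$, the trivial count $(c/t)^3\le c/(\delta t)$ gives the same bound.

By (16), these expansions cost $\lesssim\delta^{-1}k\log_2^{O(1)}N$ in total. Sum over the fine radii and over the $\lesssim\beta N/k$ base cells. Then add the coarse work, the queue operations and the $O(N)$ initialization. All early expansions are completed within $T/\delta$ operations. Since $U-L$ never increases, the gap bound in part 2 follows.

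For $\delta=1$, that bound gives $L\ge U-\Delta\ge f_{\rm sdp}$. If $\Delta=0$, it gives $L=U$. ∎

## F. Proofs of Theorem 8 and Corollary 9

**Theorem 8.** The argument of E.1, with second-derivative bound $W$, gives soundness. It also shows that an expanded cell satisfies

$$f(x)\le f^\star+Wt^2/2,\qquad U-L\le Wt^2/2.$$

While $U-L>\max\{\delta\Delta,\varepsilon\}$, every expanded cell therefore has $t>\sqrt{2\varepsilon/W}$. Its center lies in $\mathcal N_\rho$ with $\rho=t/\sqrt\delta$.

Apply Proposition 6 with $\tau=\mathrm{diam}\,M$ and $\nu=0$. Condition (a) holds by the definition of $W$, and (b) is the conditioning assumption. Each covering ball contains $O((\bar\rho/t)^d)$ centers. So the number of these expansions at radius $t$ is at most

$$(\Lambda\kappa/\delta)^{O(1)}(A\Lambda)^{O(\log\log(4+1/t))}.\tag{17}$$

There are $O(\log(W/\varepsilon))$ radii, each expansion uses $2^d$ evaluations, and $\Lambda=m^{O(m_0)}$. The theorem follows. ∎

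**Corollary 9.** Take $W=8N$. By (12), the centers of early expansions again lie in $\mathcal N_{t/\sqrt\delta}$, so (17) applies to the search of Section 5.1.

For fixed $B$ and $c$, every expanded list has length $O(Nt)$. This is (16) for $t\le t_0$ and is trivial for $t>t_0$. The list work is therefore

$$O\Big(N\sum_{t\ \rm dyadic,\ t\le2}t\,\log^{O(1)}(4+1/t)\Big)=O(N).$$

There are only $\mathrm{polylog}\,N$ early expansions, so the queue work is also $O(N)$. ∎

## G. Proof of Theorem 11

We first build a configuration of lines in $\mathbb R^3$, and then realize it with small rotations.

**The lines.** Put $h=3p$, $y_j=(j+\frac12)/h$ and $J_i=\{i-h,\dots,i+h-1\}$. We use the positions $-4p\le j<4p$. They contain $J_i$ exactly when $|i|\le p$.

For $l\in\{1,2,3\}$ and $-p\le i<p$, set

$$\pi_{l,i+h}=(D_l[i+1]-D_l[i])^+,\qquad\pi_{l,i-h}=(D_l[i+1]-D_l[i])^-,$$

and let all other $\pi_{l,j}$ be zero. No position is assigned twice. By telescoping, there are known constants $K_l$ such that

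$$\sum_{j\in J_i}\pi_{l,j}=D_l[i]+K_l\qquad(|i|\le p).\tag{18}$$

Let $u_1,u_2,u_3$ be unit vectors in the plane $v_3=0$ with sum zero. Let $N=48p$ and $\epsilon=1/(16hNK)$. For each $l$ and $j$, take the two lines

$$\{v:\ v_3=0,\ \langle u_l,v\rangle=y_j\pm\epsilon\sqrt{\pi_{l,j}}\}.$$

Counted with multiplicity, these form three families of $16p$ lines. Define

$$\Phi(v)=\sum_{\rm lines}\big(1-\mathrm{dist}(v,\text{line})^2\big)^+,$$

and let $\Phi_0$ be the same function with $\epsilon=0$. Each term is 2-Lipschitz in the distance, so $|\Phi-\Phi_0|\le1/(8h)$.

**The maximum of $\Phi$.** Projecting $v$ onto the plane does not decrease either function, so assume $v_3=0$. Put $\xi_l=\langle u_l,v\rangle$, and let $i_l$ be an integer nearest to $h\xi_l$. Only positions in $J_{i_l}$ can contribute to $\Phi_0$ in family $l$. Moreover,

$$\sum_{j\in J_i}\big(1-(\xi-y_j)^2\big)=E-2h(\xi-i/h)^2,\qquad E=\frac{4h}3+\frac1{6h}.$$

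Therefore

$$\Phi_0(v)\le6E-4h\sum_l(\xi_l-i_l/h)^2.$$

Every triple admissible in (8) is realized by a point with $\xi_l=i_l/h$, and at that point $\Phi_0=6E$.

A maximizer of $\Phi$ consequently has $\Phi_0\ge6E-1/(4h)$. This forces $|h\xi_l-i_l|\le1/4$ for each $l$. Since $\sum_l\xi_l=0$, it follows that $\sum_li_l=0$.

It also forces $|i_l|\le p$. Otherwise some position of $J_{i_l}$ is missing, and this lowers $\Phi_0$ by at least $2\big(1-(1-\frac1{4h})^2\big)\ge\frac1{2h}$.

At any point with these properties, the offsets $\epsilon\sqrt{\pi_{l,j}}<1/(4h)$ do not change which lines contribute. Each contributing pair loses exactly $2\epsilon^2\pi_{l,j}$. If $\mathrm{OPT}$ denotes the value of (8), then (18) gives

$$\max\Phi=6E-2\epsilon^2(\mathrm{OPT}+K_1+K_2+K_3).\tag{19}$$

Also $\max\Phi\ge6E-1/(8h)\ge24p$, and the maximum is attained at a point of bounded norm.

**From lines to rotations.** A line of family $l$ has unit direction $a=e_3\times u_l$, where $e_3$ is the unit normal of the plane. Its point $v_0$ nearest the origin has $\|v_0\|\le2$. Create the measurement

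$$(a,b),\qquad b=\frac{a+c\,v_0\times a}{\|a+c\,v_0\times a\|},$$

with weight 1 and threshold $c$.

Let $R_v$ be the rotation with rotation vector $cv$. Uniformly for bounded $v$,

$$\|b-R_va\|/c=\|(v-v_0)\times a\|+O(c)=\mathrm{dist}(v,\text{line})+O(c).$$

Hence $c^{-2}\sum_ig_i^+(R_v)=\Phi(v)+O(pc)$.

Take $c=\zeta\epsilon^2/p$, with $\zeta>0$ a small absolute constant. Then $k\ge\max\Phi-O(pc)\ge23p$. One family contributes at most $16p$ to $k$, so an optimal rotation has inliers in two families. It moves both of their directions by $O(c)$. By (15), it equals $R_v$ for some bounded $v$, and therefore $k\le\max\Phi+O(pc)$.

For small $\zeta$, we obtain $|k-\max\Phi|<\epsilon^2$. By (19), the value $k=(F-f^\star)/c^2$ determines the integer $\mathrm{OPT}$.

Finally, each family has $16p\le3k/4$ members, and directions from different families satisfy $\|a\times a'\|=\sqrt3/2$. So $\varphi=1/2$ is a spread, and $\beta\le96/23<5$. ∎
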